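\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Summarizing the energy of a schedule:\\
nearly equivalent tasks with continuous speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task graph has been mapped onto processors, and its energy must be
minimized under a deadline. Speeds are continuous and unbounded, and
speed $s$ requires power $s^3$. In this model, series and parallel
compositions can be replaced by a single equivalent task. We ask how
many tasks are needed to stand for an arbitrary \emph{block}, that is, a
set of tasks that no path leaves and re-enters, when the rest of the
graph is unknown. We prove that if the block occupies $p$ processors,
then $O(p^2/\eps^3)$ of its tasks, suitably reweighted, preserve the
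minimum energy of every surrounding graph within a factor $1\pm\eps$,
however long the block is. It suffices to take $K$ evenly spaced
snapshots of the optimal schedule of the block alone. For $K\ge p\ge4$,
the worst-case relative error of this rule is $\Theta((p/K)^{1/3})$. Any
reweighting needs $\Omega(p/\eps)$ tasks in the worst case for small
$\eps$, and no bounded number of tasks gives exact equivalence, even on
two processors. Finally, for tasks listed in topological order with
their vector clocks, we approximate the minimum energy in one pass, or
maintain it under weight changes, with memory, respectively update time,
polynomial in $p$, $1/\eps$, the bit length of the weights and the
logarithm of the number of tasks.
\end{abstract}

\section{Introduction}

A parallel schedule computed for full speed usually wastes energy. Some
of its tasks could be slowed down at no cost in time, and others are
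worth slowing down even if their neighbors must then run faster. Aupy,
Benoit, Dufoss\'e and Robert~\cite{ABDR} study how to choose the speeds
when the mapping, and the order of the tasks on each processor, cannot
be changed. The choice is global: the best speed for a task may depend
on tasks that are executed much later, on other processors.

With continuous speeds, their main tool is the \emph{equivalent task}. A
chain behaves like one task whose weight is the sum of the weights, and
independent tasks behave like one task whose weight is the cube root of
the sum of the cubes. These two rules solve trees and series-parallel
graphs. They do not apply to a typical phase of a parallel program, in
which $p$ processors enter at different times, synchronize in an
irregular pattern, and leave at different times. The synchronizations
that matter in such a phase depend on what comes before and after it.

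This leads to the question of this paper. \emph{Can an arbitrary phase
of a schedule be replaced by a number of tasks that does not depend on
its length, without knowing the rest of the schedule?} We model a phase
as a \emph{block}, a set of tasks that no path leaves and re-enters.
Throughout, speeds are continuous, power is cubic, and there is no
maximum speed, as in the result of~\cite{ABDR} on series-parallel
graphs.

The answer is positive if a small error is allowed, and the construction
is simple. Schedule the block optimally, as if it were alone. Look at
this schedule at $K$ evenly spaced instants, keep the tasks that are
seen running, and give each of them a weight proportional to its speed
and to the number of times it is seen. We obtain the following results.
\begin{itemize}
\item For a block on $p$ processors, the snapshots preserve the minimum
energy of every surrounding graph, with relative error $O((p/K)^{1/3})$
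when $K\ge p$ (Theorem~\ref{th.main}). Hence $O(p^2/\eps^3)$ tasks
suffice for error~$\eps$. They stay on their processors, and the rest of
the graph may be attached to the block by any number of edges.
\item This analysis is tight for all $K\ge p\ge4$
(Theorem~\ref{th.tight}). For small $\eps$, no reweighting can use fewer
than $\Omega(p/\eps)$ tasks in the worst case
(Proposition~\ref{pr.lower}). Exact equivalence with a bounded number of
tasks is impossible already for $p=2$ (Proposition~\ref{pr.exact}).
\item Summaries can be computed in polynomial time, and they can be
merged. This gives deterministic one-pass and dynamic approximations of
the minimum energy, when tasks come in topological order with their
vector clocks (Theorem~\ref{th.algo}).
\end{itemize}

The proof extends a second result of~\cite{ABDR}: the total power of an
optimal schedule is constant over time. We consider \emph{two} optimal
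schedules of the same block, in different surroundings, and we define
their mixed power. It need not be constant, but its cubic variation is
bounded independently of the number of tasks (Theorem~\ref{th.mixed}).

Section~\ref{sec.related} discusses earlier work, and
Section~\ref{sec.framework} gives the definitions and an example. The
upper bound is proved in Section~\ref{sec.upper}, and the lower bounds
in Section~\ref{sec.lower}. Section~\ref{sec.algo} is devoted to
algorithms, and Section~\ref{sec.conclusion} to the remaining questions.

\section{Related work}
\label{sec.related}

We review first the work on speed scaling, and then the work on
replacing a network by a smaller one.

\subsection{Speed scaling with precedence constraints}

The rules for series and parallel compositions appear in the work of
Prasanna and Musicus~\cite{PM} on malleable tasks, together with an
analogy with electrical circuits. They were obtained for energy
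in~\cite{ABDR}, and revisited by Guermouche et al.~\cite{GMSV}. Simon et
al.~\cite{SFMT} use them to select speeds at run time, and solve a
convex program on the whole graph when it is not series-parallel. Convex
programs are also the basis of~\cite{FM,BLL}.

Pruhs, van Stee and Uthaisombut~\cite{PSU} prove that optimal schedules
have constant total power; see~\cite[Theorem~4]{ABDR} for a given
mapping. The duality between durations and flows goes back to work on
project scheduling, such as that of Fulkerson~\cite{Ful}.
Lemma~\ref{lem.flow} below is a version of these known facts. We know of
no earlier bound, independent of the length of a general block, on the
number of tasks needed to represent it.

\subsection{Network reductions}

A resistor network can be reduced exactly to its terminals, because its
equations are linear~\cite{DB}. Reductions that preserve cuts or flows
between a few terminals are studied in~\cite{HKNR,KW,AGK}. Our objective
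is nonlinear, the set of tight precedence constraints changes with the
surroundings, and the number of tasks attached to the outside is not
bounded. Spectral sparsification~\cite{BSS} also proceeds by
reweighting, but it keeps a number of terms proportional to the number
of variables, which here grows with the length of the block.

Our summaries are coresets in the spirit of~\cite{AHV}, and
Section~\ref{sec.algo} uses the standard merge-and-reduce
scheme~\cite{BS,AHV}. The proof of Theorem~\ref{th.mixed} charges
oscillations to a monotone quantity that counts pairs of trajectories
according to their order. This resembles the interaction potential of
Glimm~\cite{Glimm} for conservation laws, although we use no result from
that theory.

\section{Framework}
\label{sec.framework}

\subsection{Optimization problem}

An \emph{execution graph} $G$ is a finite directed acyclic graph whose
vertices are tasks. Its edges include the dependencies of the
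application and the order of execution on each processor. We write
$u\prec v$ if $u\ne v$ and there is a path from $u$ to $v$. A
\emph{chain} is a nonempty set of tasks that is totally ordered
by~$\prec$. In particular, the tasks of one processor form a chain.

Task $v$ has a weight $w_v\ge0$. A schedule gives each task a time
interval, so that $u$ ends no later than $v$ starts whenever $u\prec v$.
If $v$ has duration $\tau_v$, its speed is $w_v/\tau_v$ and its energy
is $w_v^3/\tau_v^2$. A task of weight zero consumes nothing and may have
duration zero. It can therefore be deleted, provided that we keep the
order $\prec$ on the other tasks.

By scaling time, the minimum energy of a schedule contained in $[0,D]$
has the form
\[
\frac{L(G,w)^3}{D^2}.
\]
We call $L(G,w)$ the \emph{equivalent weight} of $G$. It is
nondecreasing and homogeneous of degree one in $w$, and it does not
increase when tasks or edges are removed. Equivalent weights add up for
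graphs executed one after the other, and their cubes add up for
independent graphs~\cite{ABDR,SFMT}. If $G$ has total weight $W$ and
occupies $p$ processors, it follows that
\begin{equation}
\label{eq.W}
W/p^{2/3}\le L(G,w)\le W .
\end{equation}

We also use time windows. Given real numbers $r_v$ and $d_v$, let
$E_w(r,d)$ be the minimum energy when each task $v$ must be executed
within $[r_v,d_v]$. It is $+\infty$ if no such schedule has finite
energy.

\subsection{Blocks and summaries}

A \emph{block} of $G$ is a nonempty set $B$ of tasks of positive weight
such that $u\prec v\prec u'$ and $u,u'\in B$ imply $v\in B$. When all
weights are positive, consecutive tasks of a topological order form a
block. So do the tasks that start during a given time interval of any
schedule. A block inherits the order $\prec$, and is an execution graph
in its own right.

Let $w'$ be new nonnegative weights for the tasks of $B$. We write
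$L(G,w')$ for the equivalent weight obtained when the tasks outside $B$
keep their weights. We say that $w'$ is an \emph{$\eps$-summary} of $B$
if
\[
|L(G,w')-L(G,w)|\le\eps\,L(G,w)
\]
for \emph{every} weighted graph $G$, on any number of processors, that
contains $B$ as a block. For $\eps\le1$, the minimum energy is then
preserved within a factor $(1\pm\eps)^3$, for every deadline. The
\emph{size} of the summary is its number of nonzero weights.

The \emph{reference schedule} of $B$ is the optimal schedule of $B$
alone in $[0,1]$; we see in Section~\ref{sec.prel} that it is unique. In
this schedule, task $v$ runs during $I_v=[b_v,c_v)$ at speed $s_v$. For
an integer $K\ge1$, the \emph{snapshot weights} are
\begin{equation}
\label{eq.snap}
w^K_v=\frac{s_v}{K}\times\bigl|\{k\in\{0,\dots,K-1\}: k/K\in I_v\}\bigr| .
\end{equation}
If $B$ occupies $p$ processors, at most $pK$ of them are nonzero.

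\subsection{Example}

Take as a block the example of~\cite{ABDR}, with weights $(3,2,1,2)$ and
edges $T_1\to T_2$ and $T_1\to T_3\to T_4$. Its equivalent weight is
$3+35^{1/3}\simeq6.27$. In the reference schedule, $T_1$ ends at time
$0.48$ and $T_3$ at time $0.65$, approximately. With $K=2$, the first
snapshot sees $T_1$, the second sees $T_2$ and $T_3$, and
$w^K\simeq(3.14,\,1.92,\,2.88,\,0)$.

Now append a task of weight $4$ to $T_2$. The equivalent weight becomes
$3+243^{1/3}\simeq9.24$. Appending it to the single equivalent task
would give $10.27$, whereas the two snapshots give $9.27$.

It is important that the snapshots are taken in the optimal schedule.
Consider $n$ stages in series, each made of two parallel tasks of
weights $1$ and $2$. The equivalent weight is $9^{1/3}n\simeq2.08\,n$.
Suppose that we apply~\eqref{eq.snap} to the schedule in which all tasks
have the same speed and start as early as possible. If $K$ is even and
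$2n/K$ is an odd integer larger than $1$, the snapshots fall in distinct
stages and see alternately two tasks and one task. The resulting
equivalent weight is $(1+2^{1/3})n\simeq2.26\,n$, however large $K$ is.

\section{Snapshots of an optimal schedule}
\label{sec.upper}

We first recall the optimality conditions (Section~\ref{sec.prel}). We
then compare two optimal schedules of a block (Section~\ref{sec.mixed}),
and derive the error bound (Section~\ref{sec.general}).

\subsection{Preliminary lemma}
\label{sec.prel}

A \emph{flow} $f$ gives a number $f_\pi\ge0$ to each chain $\pi$. Its
\emph{value} is $\sum_\pi f_\pi$, it \emph{uses} the chains with
$f_\pi>0$, and we let $f_v=\sum_{\pi\ni v}f_\pi$. Given time windows,
the window of a chain $\pi$ with first task $u$ and last task $v$ is
$[r_u,d_v]$, and we let $\ell_\pi=d_v-r_u$.

\begin{lemma}[power is a flow]
\label{lem.flow}
For all nonnegative weights and every flow $f$,
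\begin{equation}
\label{eq.dual}
E_w(r,d)\ge3\sum_v w_vf_v^{2/3}-2\sum_\pi f_\pi\ell_\pi .
\end{equation}
If the weights are positive, a feasible schedule with finite speeds
$\sigma_v$ is optimal if and only if there is a flow $f$ such that
$f_v=\sigma_v^3$ for all $v$, and every chain used by $f$ fills its
window without a gap. This flow gives equality in~\eqref{eq.dual}.
\end{lemma}

\begin{proof}
By starting each task as early as possible, we see that durations
$\tau_v$ are feasible if and only if $\sum_{v\in\pi}\tau_v\le\ell_\pi$
for every chain $\pi$. The inequality of arithmetic and geometric means
gives $w_v^3/\tau_v^2+2f_v\tau_v\ge3w_vf_v^{2/3}$. We sum over $v$ and
use $\sum_vf_v\tau_v\le\sum_\pi f_\pi\ell_\pi$ to
obtain~\eqref{eq.dual}. Both steps are equalities under the stated
conditions, which are therefore sufficient. They are necessary because
they are the Karush--Kuhn--Tucker conditions, with multiplier $2f_\pi$
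for the linear constraint of chain~$\pi$.
\end{proof}

Apply the lemma to an optimal schedule of $B$ in $[0,1]$. We obtain a
\emph{reference flow} $g$ with $g_v=s_v^3$, such that the intervals
$I_v$ along each used chain partition $[0,1)$. The durations are unique
by strict convexity. So are the starting times, since every task lies on
a used chain. At any time $x\in[0,1)$, each used chain has exactly one
running task. Hence the total power is constant, equal to the value of
$g$, and equal to the energy:
\begin{equation}
\label{eq.const}
\sum_{v:\,x\in I_v}s_v^3=\sum_\pi g_\pi=L(B,w)^3 .
\end{equation}

\subsection{Mixed power}
\label{sec.mixed}

Consider a second schedule of $B$, with speeds $\sigma_v$. Its
\emph{mixed power} with the reference schedule is the step function
\[
A(x)=\sum_{v:\,x\in I_v}s_v\,\sigma_v^2,\qquad 0\le x<1 .
\]
The sum is over the tasks that run at time $x$ in the \emph{reference}
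schedule. The integral of $A$ is $\sum_vw_v\sigma_v^2$, the energy of
the second schedule. When the two schedules coincide, $A$ is the
constant~\eqref{eq.const}.

\begin{theorem}[variation of the mixed power]
\label{th.mixed}
Let $B$ be a block on $p$ processors. Consider a schedule of $B$ of
finite energy that is optimal for some time windows, and let $R$ be the
value of a flow given for it by Lemma~\ref{lem.flow}. Then, for all
$0\le x_0\le x_1\le\dots\le x_N<1$,
\[
\sum_{j=1}^N|A(x_j)-A(x_{j-1})|^3\le8\,p\,R^2\,L(B,w)^3 .
\]
\end{theorem}

The proof needs some notation. Let $f$ be the flow of the second
schedule, let $t_v$ be the starting time of $v$ in this schedule, and
let $P=L(B,w)^3$.

\paragraph{Trajectories.}
The operation of task $v$ that is executed at reference time $x\in I_v$
is executed in the second schedule at time
\[
\theta_v(x)=t_v+\frac{s_v}{\sigma_v}(x-b_v).
\]
We view the chains as particles that move on the real line as $x$ goes
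from $0$ to~$1$.
\begin{itemize}
\item A chain $\pi$ used by $g$ is a particle of mass $g_\pi$, located
at $\theta_v(x)$ when $v\in\pi$ and $x\in I_v$. Its trajectory
\emph{can only jump upwards}, because the second schedule respects the
order of~$\pi$.
\item A chain $\pi$ used by $f$ is a particle of mass $f_\pi$, also
located at $\theta_v(x)$ when $v\in\pi$ and $x\in I_v$. These intervals
are disjoint and come in the order of $\pi$. Before, between and after
them, the particle stays at rest. Its trajectory is \emph{continuous},
because $\pi$ has no gap in the second schedule.
\end{itemize}
Let $\mu_x$ and $\nu_x$ be the mass distributions of the particles of
the first and second kind, respectively. Their total masses are $P$ and
$R$, and $\mu_x$ has at most $p$ atoms.

All trajectories are made of pieces of finitely many straight lines.
Call $x\in(0,1)$ \emph{regular} if it is not an endpoint of any $I_v$,
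and no two distinct lines meet at abscissa $x$. All but finitely many
points are regular. At a regular point, all particles at a given
position $\theta$ follow the same line. If this line has slope
$\kappa>0$, the tasks being executed on it satisfy
$s_v/\sigma_v=\kappa$, and therefore
\begin{equation}
\label{eq.slope}
\nu_x(\{\theta\})=\kappa^{-3}\,\mu_x(\{\theta\}).
\end{equation}
If it has slope zero, then $\mu_x(\{\theta\})=0$.

\paragraph{Profiles.}
For a measure $\mu$, write $\mu(<\theta)$ and $\mu(\le\theta)$ for the
masses of the two half-lines that end at $\theta$. Let $x$ be regular.
For all but finitely many $z\in(0,P)$, there is a unique $\theta$ such
that $\mu_x(<\theta)<z<\mu_x(\le\theta)$. We call it the
\emph{$z$-quantile} of $\mu_x$, and we set
\[
\Gamma_x(z)=\nu_x(<\theta)+
\frac{\nu_x(\{\theta\})}{\mu_x(\{\theta\})}\,\bigl(z-\mu_x(<\theta)\bigr).
\]
In words, we scan the line upwards until we have met a mass $z$ of the
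first kind, and $\Gamma_x(z)$ is the mass of the second kind met so far.
The function $\Gamma_x$ is nondecreasing, takes its values in $[0,R]$,
and consists of at most $p$ affine pieces, possibly separated by jumps.
Since $s_v\sigma_v^2=g_v(s_v/\sigma_v)^{-2}$, Equation~\eqref{eq.slope}
gives
\begin{equation}
\label{eq.A}
A(x)=\int_0^P\Gamma_x'(z)^{2/3}\,dz ,
\end{equation}
where $\Gamma'_x$ is the slope of the affine pieces.

\begin{lemma}[monotone profiles]
\label{lem.mono}
If $x<y$ are regular, then $\Gamma_x(z)\le\Gamma_y(z)$ for all but
finitely many $z$.
\end{lemma}

\begin{proof}
Between two consecutive non-regular points, the masses of the atoms and
their order do not change, and neither does the profile. It is thus
enough to compare the profiles $\Gamma^-$ and $\Gamma^+$ just before and
just after a non-regular point $\xi\in(0,1)$.

Let $\mu^-$ and $\mu^+$ be the left and right limits of $\mu_x$ at
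$\xi$. By continuity of the trajectories, $\nu_x$ has the same limit
$\nu$ on both sides. Since particles of the first kind only jump
upwards, we have, for every $\theta$,
\begin{equation}
\label{eq.up}
\mu^+(<\theta)\le\mu^-(<\theta),\qquad
\mu^+(\le\theta)\le\mu^-(\le\theta).
\end{equation}
Fix $z$ at which both profiles are defined. Let $\theta^\pm$ be the
$z$-quantile of $\mu^\pm$, and let $a^\pm=\mu^\pm(<\theta^\pm)$ and
$e^\pm=\mu^\pm(\le\theta^\pm)$, so that $a^\pm<z<e^\pm$.
By~\eqref{eq.up}, $\theta^-\le\theta^+$.

Just before $\xi$, consider the particles that converge to $\theta^-$.
From bottom to top, they come by decreasing slope, and those at rest
come last. By~\eqref{eq.slope}, $\Gamma^-$ is continuous and convex on
$(a^-,e^-)$. It starts at $\nu(<\theta^-)$ and ends no higher than
$\nu(\le\theta^-)$. Hence
\begin{equation}
\label{eq.before}
\Gamma^-(z)\le\nu(<\theta^-)+\nu(\{\theta^-\})\,\frac{z-a^-}{e^--a^-}.
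\end{equation}
Just after $\xi$, the particles that leave from $\theta^+$ come by
increasing slope, and those at rest come first. So $\Gamma^+$ is
continuous and concave on $(a^+,e^+)$. It starts no lower than
$\nu(<\theta^+)$ and ends at $\nu(\le\theta^+)$. Hence
\begin{equation}
\label{eq.after}
\Gamma^+(z)\ge\nu(<\theta^+)+\nu(\{\theta^+\})\,\frac{z-a^+}{e^+-a^+}.
\end{equation}

If $\theta^-<\theta^+$, these bounds give
$\Gamma^-(z)\le\nu(\le\theta^-)\le\nu(<\theta^+)\le\Gamma^+(z)$. If
$\theta^-=\theta^+$, then $a^+\le a^-$ and $e^+\le e^-$
by~\eqref{eq.up}. For $a<z<e$, the ratio $(z-a)/(e-a)$ is decreasing in
both $a$ and $e$. The right-hand side of~\eqref{eq.before} is therefore
at most that of~\eqref{eq.after}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.mixed}]
For regular $x$, let $\Psi(x)=\int_0^P\Gamma_x(z)\,dz$. This quantity
lies in $[0,PR]$, and it is nondecreasing by Lemma~\ref{lem.mono}.

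Let $x<y$ be regular. Cut $(0,P)$ into at most $2p$ intervals $J$ on
which both $\Gamma_x$ and $\Gamma_y$ are affine. Let $m_J$ be the length
of $J$, let $\alpha_J$ and $\beta_J$ be the increments of the two
functions inside $J$, and let $h_J=|\alpha_J-\beta_J|$. Both profiles
are nondecreasing with values in $[0,R]$, so $\sum_Jh_J\le2R$. On $J$,
the function $\Gamma_y-\Gamma_x$ is affine and nonnegative, and it
varies by $h_J$. Its integral over $J$ is thus at least $m_Jh_J/2$, and
$\sum_Jm_Jh_J\le2(\Psi(y)-\Psi(x))$. By~\eqref{eq.A},
\[
|A(y)-A(x)|\le\sum_Jm_J^{1/3}\bigl|\alpha_J^{2/3}-\beta_J^{2/3}\bigr|
\le\sum_J(m_Jh_J)^{1/3}\cdot h_J^{1/3}\cdot1 .
\]
H\"older's inequality with three equal exponents now gives
\[
|A(y)-A(x)|^3\le2\bigl(\Psi(y)-\Psi(x)\bigr)\cdot2R\cdot2p .
\]
The function $A$ is a right-continuous step function, so we may move the
points $x_j$ slightly to the right and assume that they are regular. The
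sum over $j$ then telescopes, and is at most $8pR\cdot PR$.
\end{proof}

\subsection{General blocks}
\label{sec.general}

In this section, $B$ is a block on $p$ processors, $K\ge1$, and
\[
\Delta=2\,(p/K)^{1/3}\,L(B,w).
\]
We first show that, whatever the time windows, exchanging $w$ and $w^K$
costs no more than executing one additional task of weight $\Delta$.

\begin{proposition}[time windows]
\label{pr.windows}
For all time windows $(r,d)$ on the tasks of $B$ and all $\delta>0$,
\[
E_w(r,d+\delta)\le E_{w^K}(r,d)+\frac{\Delta^3}{\delta^2}
\quad\text{and}\quad
E_{w^K}(r,d+\delta)\le E_w(r,d)+\frac{\Delta^3}{\delta^2},
\]
where $d+\delta$ means that every deadline is postponed by $\delta$.
\end{proposition}

\begin{proof}
We may assume that $\ell_\pi\ge0$ for every chain, for the windows
$(r,d)$; otherwise both right-hand sides are infinite. The windows
$(r,d+\delta)$ then admit a schedule with positive durations.

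Some of the weights $w^K_v$ may be zero, so we approach them by positive
ones. For $0\le\lambda<1$, let
\[
w^{(\lambda)}=(1-\lambda)w+\lambda w^K,\qquad
\psi(x)=(1-\lambda)x+\lambda\lceil Kx\rceil/K .
\]
The map $\psi$ is strictly increasing and fixes $0$ and $1$.
By~\eqref{eq.snap}, $w^{(\lambda)}_v=s_v(\psi(c_v)-\psi(b_v))$. Execute
each task $v$ during $[\psi(b_v),\psi(c_v))$ at speed $s_v$. This is a
schedule for the weights $w^{(\lambda)}$, and the chains used by $g$
still have no gap. By Lemma~\ref{lem.flow} and~\eqref{eq.const}, it is
the reference schedule for these weights, and
$L(B,w^{(\lambda)})=L(B,w)$. A task $v$ runs in it at time $\psi(x)$ if
and only if $x\in I_v$.

Now take an optimal schedule for the weights $w^{(\lambda)}$ and the
windows $(r,d+\delta)$. Let $\sigma_v$ be its speeds, and let $f$ be its
flow, of value $R$. The function
$A(x)=\sum_{v:\,x\in I_v}s_v\sigma_v^2$ is its mixed power at time
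$\psi(x)$, and so it satisfies the bound of Theorem~\ref{th.mixed}.
Moreover,
\[
\sum_vw_v\sigma_v^2=\int_0^1A(x)\,dx,\qquad
\sum_vw^K_v\sigma_v^2=\frac1K\sum_{k=0}^{K-1}A(k/K).
\]
Let $\omega_k$ be the maximum of $|A(x)-A(k/K)|$ over
$k/K\le x<(k+1)/K$. Theorem~\ref{th.mixed} gives
$\sum_k\omega_k^3\le8pR^2L(B,w)^3$, hence
\begin{equation}
\label{eq.quad}
\Bigl|\sum_v(w_v-w^K_v)\sigma_v^2\Bigr|\le\frac1K\sum_k\omega_k
\le\Bigl(\frac1K\sum_k\omega_k^3\Bigr)^{1/3}\le\Delta R^{2/3}.
\end{equation}

Let $w^*$ be either $w$ or $w^K$. Then $w^{(\lambda)}-w^*$ is a multiple
of $w-w^K$, with a coefficient in $[-1,1]$. The flow $f$ gives equality
in~\eqref{eq.dual} for $w^{(\lambda)}$ and $(r,d+\delta)$, and it gives
a lower bound for $w^*$ and $(r,d)$. Subtracting, and
using~\eqref{eq.quad}, we get
\[
E_{w^{(\lambda)}}(r,d+\delta)-E_{w^*}(r,d)
\le3\Delta R^{2/3}-2R\delta\le\Delta^3/\delta^2 ,
\]
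where the last step is again the inequality of arithmetic and geometric
means. The choice $\lambda=0$ and $w^*=w^K$ proves the first claim. For
the second, take $w^*=w$. Since $w^{(\lambda)}\ge\lambda w^K$, we have
$E_{w^{(\lambda)}}\ge\lambda^3E_{w^K}$, and we let $\lambda$ tend
to~$1$.
\end{proof}

\begin{theorem}[nearly equivalent tasks]
\label{th.main}
Let $B$ be a block on $p$ processors, and let $K\ge1$. For every graph
$G$ that contains $B$ as a block,
\[
|L(G,w^K)-L(G,w)|\le2\,(p/K)^{1/3}\,L(B,w).
\]
In particular, for every $\eps>0$, the block has an $\eps$-summary of
size at most $p\lceil8p/\eps^3\rceil$.
\end{theorem}

\begin{proof}
Take an optimal schedule of $(G,w)$ with deadline $D=L(G,w)$. Its energy
is also $D$. For $v\in B$, let $r_v$ be the latest completion time of an
ancestor of $v$ outside $B$, or $0$ if there is none. Let $d_v$ be the
earliest starting time of a descendant of $v$ outside $B$, or $D$ if
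there is none. The schedule spends at least $E_w(r,d)$ on the tasks
of~$B$.

We modify it in two ways. The tasks of $B$ are given the weights $w^K$,
and are scheduled optimally within the windows $(r,d+\Delta)$. Every
task outside $B$ that has an ancestor in $B$ is delayed by $\Delta$.
Since $B$ is a block, no delayed task has a descendant in $B$, and all
precedence constraints are respected. The new schedule ends by time
$D+\Delta$. By Proposition~\ref{pr.windows} with $\delta=\Delta$, its
energy is at most $D+\Delta$. Hence $L(G,w^K)\le L(G,w)+\Delta$. The
same argument applies with $w$ and $w^K$ exchanged.

For the last claim, take $K=\lceil8p/\eps^3\rceil$ and use
$L(B,w)\le L(G,w)$.
\end{proof}

The proof also shows how to recover speeds. From an optimal schedule of
the summarized graph, we obtain a nearly optimal schedule of the
original graph by solving one problem with time windows on $B$ alone,
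and then scaling time to meet the deadline.

\section{Lower bounds}
\label{sec.lower}

We consider in turn the snapshot rule, arbitrary reweightings, and
arbitrary replacement graphs.

\subsection{Number of snapshots}

\begin{theorem}[tightness]
\label{th.tight}
There is a constant $c>0$ such that, for all $K\ge p\ge4$, some graph
$G$ on at most $p$ processors has a block $B$ with
\[
L(G,w^K)\ge\bigl(1+c\,(p/K)^{1/3}\bigr)\,L(G,w).
\]
\end{theorem}

\begin{proof}
Let $h=\lfloor p/2\rfloor-1\ge p/5$. We use processors $0,\dots,2h+1$,
and we call $1,\dots,2h$ the middle processors.

\emph{The block.} We define $B$ through a schedule with $K$ rounds
$k=0,\dots,K-1$, each made of two slots of unit length. The table gives
the power of each processor. A positive entry $Q$ stands for a task of
weight $Q^{1/3}$ that fills the slot.
\[
\begin{array}{l|cccc}
\text{processor}&0&\text{odd middle}&\text{even middle}&2h+1\\\hline
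\text{first slot of round }k&K+1-k&0&2&k+1\\
\text{second slot of round }k&K-k&1&1&k+2
\end{array}
\]
Between the two slots of a round, each even processor $i$ passes one
unit of power to processor $i+1$. Between two rounds, each odd middle
processor $i$ passes its unit to processor $i+1$. Besides the order on
each processor, $B$ has one edge for each such transfer, joining the two
tasks involved. The powers thus decompose into chains without gaps, and
the schedule is optimal by Lemma~\ref{lem.flow}. Up to a scaling of
time, it is the reference schedule. The snapshots fall in the first
slots, so $w^K$ doubles the weights of the first slots and cancels those
of the second slots.

\emph{The surrounding graph.} Processors $0$ and $2h+1$ have the same
total weight $Z\le2K(K+1)^{1/3}$. Let $T=Z/h^{1/3}$, $\gamma=1+2^{1/3}$
and $D=2T+2h+K+1$. We schedule $B$ a second time, with one speed per
processor:
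\begin{itemize}
\item processor $0$ runs at speed $h^{1/3}$ during $[1,T+1]$;
\item middle processor $i$ runs at speed $1$ if $i$ is odd and $\gamma$
if $i$ is even, and executes its tasks of round $k$ during
$[T+i+k,\,T+i+k+1]$;
\item processor $2h+1$ runs at speed $h^{1/3}$ during $[D-1-T,\,D-1]$.
\end{itemize}
Each transfer edge goes from round $k$ on processor $i$ to round $k$ or
$k+1$ on processor $i+1$, and is therefore respected. To obtain $G$, we
add one task at the beginning and one at the end of each processor, with
weights such that the processor keeps its speed throughout $[0,D]$. Then
$B$ is a block of $G$. The flow that follows the processors shows that
this schedule of $G$ is optimal. This flow has value $R=h(3+\gamma^3)$,
and the energy is $RD$.

\emph{The error.} Let $\sigma_v$ be the speeds in this schedule. When
$w$ is replaced by $w^K$, processor $0$ gains a weight $(K+1)^{1/3}-1$,
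and processor $2h+1$ loses the same weight. As they have the same speed,
only the middle processors contribute to
\[
\sum_{v\in B}(w^K_v-w_v)\sigma_v^2
=hK\bigl((2^{1/3}-1)\gamma^2-1\bigr)>0.3\,hK .
\]
By~\eqref{eq.dual} with the same flow, the minimum energy of $(G,w^K)$
in $[0,D]$ is at least $RD+0.9\,hK$. Its relative increase is thus
$\Omega(K/D)$. Since $K\ge p$, we have $D=O(K(K/p)^{1/3})$, and the
result follows by taking cube roots.
\end{proof}

\subsection{Arbitrary summaries}

\begin{proposition}[size of a summary]
\label{pr.lower}
Let $p\ge1$, $0<\eps\le1/100$ and $k=\lfloor1/(100\eps)\rfloor$. There
is a block on $p$ processors whose $\eps$-summaries all have size at
least $pk/2$.
\end{proposition}

\begin{proof}
Take $p$ independent chains, each with $2k$ tasks of weight
$\eta=1/(2k)$. Suppose that an $\eps$-summary $w'$ has size less than
$pk/2$. Then at least $p/2$ chains have fewer than $k$ nonzero weights,
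and each of these contains two consecutive tasks $u\to u'$ with
$w'_u=w'_{u'}=0$. For each such chain, add two new tasks $X$ and $Y$ of
weight $2$, and an edge $X\to u$. In the graph $G_1$ we also add
$u'\to Y$, and in the graph $G_2$ we add $u\to Y$ instead. The two
graphs have the same order once the tasks of weight zero are deleted, so
$L(G_1,w')=L(G_2,w')$.

Consider now the weights $w$, and one modified chain. Let $y$ be its
weight before $u$, let $z$ be its weight after $u'$, and let
$F(x)=(8+x^3)^{1/3}$. The equivalent weights of its component in $G_1$
and $G_2$ are
\[
L_1=F(y)+2\eta+F(z),\qquad L_2=F(y)+\eta+F(z+\eta).
\]
Both lie in $[4,5]$. Since $F'\le1/4$ on $[0,1]$, we have
$L_1-L_2\ge3\eta/4$, and so $L_1^3-L_2^3\ge36\eta$. Summing over the
components gives
\[
\frac{L(G_1,w)^3}{L(G_2,w)^3}\ge1+\frac{18p\eta}{125p}
>1+7\eps\ge\Bigl(\frac{1+\eps}{1-\eps}\Bigr)^3 ,
\]
which contradicts the definition of an $\eps$-summary.
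\end{proof}

\subsection{Exact equivalence}

The error cannot be removed, even if we allow any replacement graph and
the surroundings consist of a single task.

\begin{proposition}[no exact equivalent of bounded size]
\label{pr.exact}
For every $m$, there is a block $B$ on two processors with the following
property. Let $\Lambda(y)$ be the equivalent weight obtained by
appending a task $Y$ of weight $y$ to the first processor. No fixed
graph made of $Y$ and at most $m$ tasks of fixed weights has equivalent
weight $\Lambda(y)$ for all $y>0$.
\end{proposition}

\begin{proof}
The first processor executes $U_1,\dots,U_n$, of weight $1$ each. The
second executes $V_1,\dots,V_n$, where $V_i$ has weight $i$. We add the
edges $U_i\to V_{i+1}$ for $i<n$. Let $z_j=\sum_{j<i\le n}i$. Set
$y_0=+\infty$, and $y_j=z_j/j-(n-j)$ for $1\le j\le n$, so that
$y_0>y_1>\dots>y_n=0$.

Let $0\le j<n$ and $y_{j+1}<y<y_j$. With $u_j=n-j+y$, this means that
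$j<z_j/u_j<j+1$. Consider a schedule in $j+1$ stages, each with total
power $1$. Stage $i\le j$ executes $U_i$ and $V_i$ during the same
interval. The last stage executes the remaining weights $u_j$ and $z_j$
during the same interval, each at constant speed. The edges
$U_i\to V_{i+1}$ with $i>j$ are respected, because $z_j/u_j<j+1$ and
$V_{j+1},\dots,V_i$ have weight at least $j+1$. The power of the second
processor increases from stage to stage, and each increase can be routed
along an edge $U_i\to V_{i+1}$. By Lemma~\ref{lem.flow}, the schedule is
optimal, and
\[
\Lambda(y)=\sum_{i=1}^{j}(1+i^3)^{1/3}+(u_j^3+z_j^3)^{1/3},\qquad
\Lambda''(y)=\frac{2u_jz_j^3}{(u_j^3+z_j^3)^{5/3}} .
\]
The last expression is homogeneous of degree $-1$ in $(u_j,z_j)$. At
$y=y_j$, with $0<j<n$, the vector $(u_{j-1},z_{j-1})$ is a strictly
larger multiple of $(u_j,z_j)$. Hence $\Lambda$ fails to be twice
differentiable at $n-1$ points.

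There are finitely many graphs on at most $m+1$ tasks. For each of them,
the equivalent weight is a semi-algebraic function of $y$ and the other
weights. We use two standard facts~\cite{vdD}: a semi-algebraic function
of one variable is twice differentiable outside a finite set, and the
finite sets in a semi-algebraic family have bounded size. The number of
values of $y$ without a second derivative is thus bounded in terms of
$m$ alone. It remains to choose $n-1$ above this bound.
\end{proof}

\section{Algorithms}
\label{sec.algo}

\subsection{Computing a summary}

The reference schedule is irrational in general, and the weights $w^K$
do not depend continuously on it. We avoid this difficulty with a linear
program whose solution is the \emph{exact} reference schedule for
slightly different weights. Like the approximation algorithm
of~\cite{ABDR}, it uses a geometric grid of speeds. Two weight vectors
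are \emph{$\zeta$-close} if each is at most $1+\zeta$ times the other,
coordinate by coordinate. Their equivalent weights are then within a
factor $1+\zeta$, in any graph.

\begin{proposition}[rational summaries]
\label{pr.compute}
Let $B$ be a block on $p$ processors with rational weights, let $K\ge1$,
and let $\zeta\in(0,1)$ be rational. In time polynomial in the input
size and $1/\zeta$, we can compute rational weights, at most $pK$ of
them nonzero, that are $\zeta$-close to $\tilde w^K$ for some $\tilde w$
that is $\zeta$-close to $w$. We also obtain $L(B,w)^3$ within a factor
$(1+\zeta)^6$.
\end{proposition}

\begin{proof}
Let $W$ be the total weight. Let $S$ be the geometric progression of
ratio $1+\zeta$ that starts at $\min_vw_v$ and stops at its first term
larger than $2W$. Over all schedules in $[0,1]$, with durations
$\tau_v\ge0$, minimize
\[
\sum_v\max_{\sigma\in S}\bigl(3w_v\sigma^2-2\sigma^3\tau_v\bigr).
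\]
With the starting times as variables, this is a linear program of
polynomial size. We apply~\eqref{eq.snap} to an optimal solution, with
the speeds $w_v/\tau_v$.

For the analysis, write the constraints on the durations in terms of
chains. The optimality conditions give a flow $g$, of some value $P$,
whose chains fill $[0,1]$. They also give, for each $v$, a probability
distribution on the speeds $\sigma$ that attain the maximum for $v$,
such that $g_v\ge\mathbb E_v[\sigma^3]$, with equality if $\tau_v>0$.
The optimal value is positive, as the smallest speed of $S$ shows, and
it is equal to
\[
3\sum_vw_v\,\mathbb E_v[\sigma^2]-2P\le3WP^{2/3}-2P .
\]
Hence $g_v\le P<(3W/2)^3$ for all $v$.

If $\tau_v=0$ or $w_v/\tau_v>\max S$, then only $\max S$ attains the
maximum for $v$, and $g_v>(2W)^3$, a contradiction. So $w_v/\tau_v$ lies
between $\min S$ and $\max S$. The function
$\sigma\mapsto3w_v\sigma^2-2\sigma^3\tau_v$ increases up to $w_v/\tau_v$
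and then decreases. Its maximizers in $S$, and therefore $g_v^{1/3}$,
are thus within a factor $1+\zeta$ of $w_v/\tau_v$.

Let $\tilde w_v=g_v^{1/3}\tau_v$. These weights are $\zeta$-close to
$w$, and by Lemma~\ref{lem.flow} our solution is their reference
schedule. The output is then $\zeta$-close to $\tilde w^K$. Finally,
$\sum_vw_v^3/\tau_v^2$ is within a factor $(1+\zeta)^3$ of
$L(B,\tilde w)^3$, which proves the last claim.
\end{proof}

Together with Theorem~\ref{th.main}, this gives, for $0<\eps\le1$, an
$\eps$-summary of size $O(p^2/\eps^3)$ in time polynomial in the input
size and $1/\eps$.

\subsection{Long schedules}

The \emph{vector clock}~\cite{Mat} of a task $v$ records, for each
processor, the number of its tasks $u$ such that $u\prec v$ or $u=v$.
For distinct tasks, $u\prec v$ holds exactly when the clock of $u$ is at
most that of $v$ in every coordinate. The order on any set of retained
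tasks can thus be read from their clocks alone.

\begin{theorem}[one pass and updates]
\label{th.algo}
Let $G$ have $n\ge2$ tasks on $p$ processors, with integer weights in
$[1,2^\beta]$, and let $0<\eps<1$. Assume that $n$ is known, and that
the tasks are listed in topological order with their vector clocks. The
minimum energy can be approximated deterministically within a factor
$1\pm\eps$:
\begin{enumerate}
\item in one pass over the list, storing $O(p^4\eps^{-3}\log^4n)$ tasks,
with memory and time per task polynomial in $p$, $1/\eps$, $\log n$
and~$\beta$;
\item after each change of one weight within this range, in worst-case
time polynomial in the same parameters, following a preprocessing whose
time is $n$ times such a polynomial.
\end{enumerate}
\end{theorem}

\begin{proof}
Build a binary tree of height $H=\lceil\log_2n\rceil$ whose nodes of
level $j$ correspond to consecutive segments of $2^j$ tasks (the last
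one may be shorter). A leaf stores its task. The tasks stored by the
children of an internal node form a block, once the tasks of weight zero
are deleted from $G$. The node applies Proposition~\ref{pr.compute} to
this block, rounds the resulting weights within a factor $1+\zeta$, and
stores the tasks of nonzero weight.

Let $L_j$ be the equivalent weight of $G$ with the weights stored at
level $j$. Going from level $j$ to level $j+1$ takes three steps. The
first passes to the weights $\tilde w$. The second replaces each block
by its exact snapshot weights. The third passes to the stored weights.
The first and third steps together change the equivalent weight by a
factor at most $(1+\zeta)^3$. For the second, we apply
Theorem~\ref{th.main} to the blocks one after the other.
By~\eqref{eq.W}, the total change is at most
\[
2(p/K)^{1/3}\sum_BL(B,\tilde w)\le2(p/K)^{1/3}\sum_v\tilde w_v
\le2pK^{-1/3}L(G,\tilde w).
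\]
Let $N=\lceil CH/\eps\rceil$ for a large constant $C$, and choose
$\zeta=1/N$ and $K=(pN)^3$. Then $L_{j+1}/L_j=1\pm O(1/N)$. The last
claim of Proposition~\ref{pr.compute}, applied at the root, therefore
gives $L_0^3$ within a factor $1\pm\eps$.

Each node stores at most $pK=O(p^4H^3/\eps^3)$ tasks. From one level to
the next, the smallest positive weight decreases by a factor $O(K)$. The
total weight stays $O(pn2^\beta)$ by~\eqref{eq.W}. So the rounded
weights need $O(\beta+H\log K)$ bits, and each node is computed in time
polynomial in $p$, $1/\eps$, $H$ and $\beta$.

In one pass, we compute a node as soon as its children are known, and we
then discard the children. Only $O(H)$ nodes are held at any time. For
updates, we keep the whole tree, and we recompute the $H$ ancestors of
the modified leaf.
\end{proof}

\section{Conclusion}
\label{sec.conclusion}

With continuous unbounded speeds and cubic power, the equivalent tasks
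of~\cite{ABDR} have an approximate counterpart for every block. A number
of tasks polynomial in $p$ and $1/\eps$ is sufficient, and it is
necessary for reweightings. One optimal schedule of the block alone is
enough to select these tasks for all possible surroundings, because the
mixed power of two optimal schedules has bounded cubic variation.

Two questions remain. The error of evenly spaced snapshots is determined
up to a constant, but the worst-case size of the best summary is only
known to lie between $\Omega(p/\eps)$ and $O(p^2/\eps^3)$. Also,
Equation~\eqref{eq.slope} relies on the homogeneity of the power
function. We do not know whether summaries of polynomial size exist with
a maximum speed, or in the \textsc{Vdd-Hopping} model of~\cite{ABDR}.

\begin{thebibliography}{99}

\bibitem{AHV}
P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan.
Approximating extent measures of points.
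\emph{J. ACM}, 51(4), 2004.

\bibitem{AGK}
A.~Andoni, A.~Gupta, and R.~Krauthgamer.
Towards $(1+\eps)$-approximate flow sparsifiers.
In \emph{Proc. SODA}, 2014.

\bibitem{ABDR}
G.~Aupy, A.~Benoit, F.~Dufoss\'e, and Y.~Robert.
Reclaiming the energy of a schedule: models and algorithms.
\emph{Concurrency and Computation: Practice and Experience},
25(11):1505--1523, 2013. arXiv:1204.0939.

\bibitem{BLL}
E.~Bampis, D.~Letsios, and G.~Lucarelli.
A note on multiprocessor speed scaling with precedence constraints.
In \emph{Proc. SPAA}, pages 138--142, 2014.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem{BS}
J.~L. Bentley and J.~B. Saxe.
Decomposable searching problems I: static-to-dynamic transformation.
\emph{J. Algorithms}, 1(4), 1980.

\bibitem{DB}
F.~D\"orfler and F.~Bullo.
Kron reduction of graphs with applications to electrical networks.
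\emph{IEEE Trans. Circuits and Systems I}, 60(1), 2013.

\bibitem{vdD}
L.~van~den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{FM}
D.~Felber and A.~Meyerson.
Scheduling under precedence, communication, and energy constraints.
arXiv:1105.5177, 2011.

\bibitem{Ful}
D.~R. Fulkerson.
A network flow computation for project cost curves.
\emph{Management Science}, 7(2), 1961.

\bibitem{Glimm}
J.~Glimm.
Solutions in the large for nonlinear hyperbolic systems of equations.
\emph{Comm. Pure Appl. Math.}, 18, 1965.

\bibitem{GMSV}
A.~Guermouche, L.~Marchal, B.~Simon, and F.~Vivien.
Scheduling trees of malleable tasks for sparse linear algebra.
In \emph{Proc. Euro-Par}, pages 479--490, 2015.

\bibitem{HKNR}
T.~Hagerup, J.~Katajainen, N.~Nishimura, and P.~Ragde.
Characterizing multiterminal flow networks and computing flows in
networks of small treewidth.
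\emph{J. Comput. Syst. Sci.}, 57(3), 1998.

\bibitem{KW}
S.~Kratsch and M.~Wahlstr\"om.
Representative sets and irrelevant vertices: new tools for
kernelization.
\emph{J. ACM}, 67(3), 2020.

\bibitem{Mat}
F.~Mattern.
Virtual time and global states of distributed systems.
In \emph{Parallel and Distributed Algorithms}. North-Holland, 1989.

\bibitem{PM}
G.~N.~S. Prasanna and B.~R. Musicus.
Generalized multiprocessor scheduling and applications to matrix
computations.
\emph{IEEE Trans. Parallel Distrib. Syst.}, 7(6), 1996.

\bibitem{PSU}
K.~Pruhs, R.~van Stee, and P.~Uthaisombut.
Speed scaling of tasks with precedence constraints.
\emph{Theory of Computing Systems}, 43(1), 2008.

\bibitem{SFMT}
B.~Simon, J.~Falk, N.~Megow, and J.~Teich.
Energy minimization in DAG scheduling on MPSoCs at run-time: theory and
practice.
In \emph{Proc. NG-RES}, 2020. arXiv:1912.09170.

\end{thebibliography}

\end{document}
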